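# Single-Peaked Jump Schelling Games: Reaching an Equilibrium Is PSPACE-Hard and Deciding Existence Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Single-Peaked Jump Schelling Game, agents of two colors occupy nodes of a graph and jump to empty nodes in search of a neighborhood in which their own color has share $\Lambda$. Friedrich, Lenzner, Molitor and Seifert proved, for every rational peak $\Lambda\in(0,1)$, that it is NP-hard to decide whether improving jumps can lead from a given state to an equilibrium.

We show that for every fixed real peak in $(0,1)$ this problem is PSPACE-complete on graphs whose bandwidth, and hence degree, is bounded by a constant depending on the peak. Hardness holds even if the colors are equally frequent, an equilibrium is supplied with the input, and every reachable state has at most one improving jump. On such graphs, reaching an equilibrium can require a number of jumps that is exponential in the number of nodes.

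We also prove the jump part of a conjecture of the same authors. For every fixed peak, deciding whether an equilibrium exists is NP-complete on regular graphs of a suitable constant degree, even with a single blue agent.

## 1 Introduction

Schelling's model [13] explains residential segregation as the result of many individual relocations, each driven by the composition of one neighborhood. Its game-theoretic versions mostly assume that an additional neighbor of one's own type never hurts. Bilò et al. [2] instead considered single-peaked utilities, which describe residents who want a mixed neighborhood. Friedrich et al. [7] studied these utilities for agents who move to vacant locations.

Such moves can cycle, and a stable state need not exist. This raises two computational questions: can the agents reach a stable state from their current one, and is there a stable state at all? Friedrich et al. proved that the first question is NP-hard and conjectured the same for the second. We determine the complexity of both.

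**Model.** We use the model of [7]. A *game* $(G,r,b,\Lambda)$ consists of a connected graph $G=(V,E)$, $r$ red and $b$ blue agents with $1\le b\le r$, and a *peak* $\Lambda\in(0,1)$. It is *balanced* if $r=b$. A *strategy profile* places the agents on distinct nodes and leaves $e=|V|-r-b\ge1$ nodes empty.

The *fraction* $f$ of an agent is the share of her color among the agents on her own node and on the adjacent nodes. Her utility is $p(f)$, where $p(0)=0$, $p$ is strictly increasing on $[0,\Lambda]$, and $p(x)=p\big(\frac{\Lambda(1-x)}{1-\Lambda}\big)$ for $x\ge\Lambda$. Hence $p(x)=p(\Lambda g(x))$ for
$$g(x)=\min\Big\{\frac{x}{\Lambda},\ \frac{1-x}{1-\Lambda}\Big\},$$
so agents rank fractions by their $g$-values.

A *jump* moves one agent to an empty node. It is *improving* if her utility strictly increases. A profile with no improving jump is a *Nash equilibrium* (NE). *Improving response dynamics* (IRDs) perform improving jumps, one at a time, as long as there is one. We call a profile $\sigma_0$ *deterministic* if every profile reachable from it by IRDs, including $\sigma_0$, has at most one improving jump.

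We write $\alpha(G)$ for the independence number of $G$. A graph has *bandwidth* at most $w$ if its nodes can be ordered so that adjacent nodes are at most $w$ positions apart. Its maximum degree is then at most $2w$ and its treewidth at most $w$. In all complexity statements, $\Lambda$ is fixed.

**Related Work.** Chauhan et al. [3] and Echzell et al. [5] studied the convergence of Schelling games with monotone threshold utilities. For monotone utilities, Agarwal et al. [1] proved that equilibrium existence is NP-hard if some agents are *stubborn*, that is, unable to move. Kreisel et al. [8] removed this assumption. Narayanan et al. [11] reduced Independent Set to equilibrium existence in diversity-seeking jump games with stubborn agents. Deligkas et al. [4] proved NP-completeness of equilibrium existence for jumping agents with individual preferences over their number of neighbors.

Closest to our work is the paper of Friedrich et al. [7]. For rational $\Lambda$, they show that it is NP-hard to decide whether IRDs can reach a NE from a given profile. Their graphs have unbounded degree. They also prove that a NE exists whenever $\alpha(G)\ge b+e$, and they give a game without a NE for $\Lambda\ge\frac12$. They conjecture that existence is NP-hard for every peak, both for jumps and for the swap model of [2].

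Our PSPACE-hardness proof uses three earlier ideas.

- Simulating space-bounded machines by game dynamics is known from work on other classes of games by Fabrikant and Papadimitriou [6] and by Mirrokni and Skopalik [9].
- Storing a symbol as the position of a token in a clique, with edges between inconsistent symbols, follows Wrochna's work on reconfiguration in bounded bandwidth [14].
- Tuning the utilities of mobile red agents with neighbors who never want to move is taken from [7].

**Our Contribution.** Our main result, Theorem 4.1, raises the NP-hardness of [7] to PSPACE-hardness. It holds for every real peak and for balanced games whose bandwidth is bounded in terms of the peak, and on these games the problem is PSPACE-complete. The initial profile is deterministic, so the result applies to every rule for choosing among improving jumps. The same construction gives games in which the only route to an equilibrium has $2^{\Omega(|V|)}$ jumps (Corollary 2.7).

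The difficulty is that any agent may jump to any empty node. In a long computation, agents must repeatedly be made unhappy, and each time exactly one vacancy in the whole graph may attract them. We achieve this with a cycle of six jumps that travels around a ring of identical cells.

We then characterize equilibrium existence for one blue agent on $\delta$-regular graphs with $r\ge\delta>2/\Lambda-3$ (Theorem 3.1). This gives games without a NE for every peak and proves the conjecture of [7] for jump games (Theorem 4.2). We do not settle its swap part.

## 2 Game Dynamics

In this section we show that IRDs can execute any linear-space computation. We express the computation as a shift register, simulate the register by an auxiliary token game, and realize that game with red and blue agents.

### 2.1 Shift Registers

**Definition 2.1.** A *rule* is a partial function $F:\Sigma^2\to\Sigma$ with non-empty domain, where $\Sigma$ is a finite alphabet. A *seed* of length $m\ge8$ is a sequence $s_1,\dots,s_m\in\Sigma$ with $s_m=F(s_{m-1},s_2)$. The *register* extends the seed by
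$$s_t=F(s_{t-1},s_{t+2-m}),\qquad t=m+1,m+2,\dots$$
It *stops* as soon as the right-hand side is undefined.

**Lemma 2.2.** *Let $T$ be a deterministic one-tape Turing machine that never leaves the part of the tape holding its input, including end markers. There is a rule $F$ with the following properties.*

1. *From an input occupying $m-2\ge6$ tape cells, one can compute in polynomial time a seed of length $m$ on which the register stops if and only if $T$ accepts. If $T$ accepts after $h$ steps, the register produces at least $h-1$ new symbols.*
2. *For every $m\ge8$, one can compute in polynomial time a seed of length $m$ on which the register stops immediately.*

*Proof.* Let $T$ repeat a halting configuration forever. Write each configuration as a separator $\#$ followed by the tape contents, with the state attached to the scanned symbol. This word has length $\ell=m-1$. Let $w_1w_2\dots$ be the concatenation of the successive configurations. A symbol of the next configuration is determined by the corresponding symbol of the current one and its two neighbors. So there is a function $\varphi$, depending only on $T$, with $w_{t+\ell}=\varphi(w_{t-1},w_t,w_{t+1})$ for all $t\ge2$.

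Let $\Sigma$ consist of all triples of such symbols, and set
$$F\big((u_1,u_2,u_3),(v_1,v_2,v_3)\big)=\big(\varphi(u_3,u_2,v_1),\,v_1,\,u_2\big),$$
except that $F$ is undefined if $u_2$ carries the accepting state.

Put $s_t=(w_{t+\ell},w_{t+1},w_t)$. For $t\ge m$, the first component of $s_{t+2-m}$ is $w_{t+1}$. Thus $F(s_{t-1},s_{t+2-m})$ is undefined if $w_t$ carries the accepting state, and equals $s_t$ otherwise. As $w_m=\#$, the sequence $s_1,\dots,s_m$ is a seed, and (1) follows.

For (2), choose $s_2$ with an accepting first component and $s_{m-1}$ with a non-accepting second component. Choose the other symbols before $s_m$ arbitrarily. Then $s_m=F(s_{m-1},s_2)$ has an accepting second component, so $s_{m+1}$ is undefined. ∎

### 2.2 A Token Game

A *token game* is played on a graph $H$ in which each node $v$ has a *weight* $\omega(v)$ and a *capacity* $\kappa(v)$. Tokens occupy distinct nodes and may jump to any empty node. The *load* of $v$ for a token is the number of other tokens adjacent to $v$. At load $x$, her *payoff* on $v$ is
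$$\omega(v)\,(\kappa(v)-x).$$
A jump is improving if it strictly raises her payoff. A node is *blocked* for her if its load is at least its capacity. A token with non-negative payoff has no improving jump to a blocked node.

**Definition 2.3.** Fix a rule $F$ and $m\ge8$. The graph $H$ has one *cell* for each $j\in\mathbb Z_m$. Cell $j$ consists of the following six *groups* of nodes.

| Group | Nodes | Weight | Capacity |
|---|---|---|---|
| $A_j$ | $A_j(u)$ for $u\in\Sigma$ | 4 | 1 |
| $B_j$ | $B_j(u,v)$ for $(u,v)$ in the domain of $F$ | 5 | 1 |
| $C_j$ | $C_j(u)$ for $u\in\Sigma$ | 6 | 2 |
| $D_j$ | $D_j(u)$ for $u\in\Sigma$ | 10 | 1 |
| $y_j$ | one node | 10 | 1 |
| $z_j$ | one node | 2 | 3 |

*Joining* two groups means adding all edges between them. There are four kinds of edges.

- **Clique edges.** The sets $M_j=A_j\cup B_j\cup C_j\cup D_j$ and $\{y_j,z_j\}$ are cliques.
- **Contact edges.** Join $C_j$ to $y_j$ and to $z_j$. Join $D_{j-1}$ to $z_j$.
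- **Timing edges.** Join
  - $B_j$ to $A_{j-1},\ B_{j-2},\ C_{j-2},\ z_{j-2}$;
  - $C_j$ to $A_{j+1},\ C_{j+1},\ D_{j+1}$;
  - $D_j$ to $A_{j+1},\ D_{j+1}$;
  - $z_j$ to $A_j,\ A_{j+1},\ C_{j-1},\ C_{j+1},\ C_{j+2}$.
- **Data edges.**
  - $B_j(u,v)$ is adjacent to $A_{j+2}(v')$ if $v'\ne v$, to $D_{j-1}(u')$ if $u'\ne u$, and to $B_{j-1}(u',v')$ if $F(u',v')\ne u$.
  - $C_j(u)$ is adjacent to $A_{j-1}(u')$ and to $D_{j-1}(u')$ if $u'\ne u$.

There are $2m$ tokens. *Carrier* $j$ starts in $M_j$, and *helper* $j$ starts in $\{y_j,z_j\}$.

A carrier will move through the groups $A,B,C,D$ in this order, gaining payoff each time. The helper of the next cell then lowers her payoff to zero, which makes her return to $A$. The timing edges fix the order of the jumps, and the data edges fix the labels.

To make this precise, fix a seed and its extension $(s_t)$. Reading the indices of groups and tokens modulo $m$, write
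$$a_t=A_t(s_t),\qquad b_t=B_t(s_{t-1},s_{t+2-m}),\qquad c_t=C_t(s_{t-1}),\qquad d_t=D_t(s_t).$$
For $i\ge m$, *round* $i$ consists of the placements $S(i,k)$ in Table 1. The placement $S(i,0)$ is defined if $s_i$ is defined, and the other five are defined if $s_{i+1}$ is. The carriers not shown are on $a_t$ for $i+2-m\le t\le i-2$. Every helper $j\ne i$ is on $y_j$.

| $k$ | Carrier $i-1$ | Carrier $i$ | Carrier $i+1$ | Helper $i$ | Jump |
|---|---|---|---|---|---|
| 0 | $d_{i-1}$ (10) | $b_i$ (5) | $a_{i+1-m}$ (4) | $y_i$ (10) | $a_{i+1-m}\to b_{i+1}$ |
| 1 | $d_{i-1}$ (10) | $b_i$ (5) | $b_{i+1}$ (5) | $y_i$ (10) | $b_i\to c_i$ |
| 2 | $d_{i-1}$ (10) | $c_i$ (6) | $b_{i+1}$ (5) | $y_i$ (0) | $y_i\to z_i$ |
| 3 | $d_{i-1}$ (0) | $c_i$ (6) | $b_{i+1}$ (5) | $z_i$ (2) | $d_{i-1}\to a_{i-1}$ |
| 4 | $a_{i-1}$ (4) | $c_i$ (6) | $b_{i+1}$ (5) | $z_i$ (4) | $c_i\to d_i$ |
| 5 | $a_{i-1}$ (4) | $d_i$ (10) | $b_{i+1}$ (5) | $z_i$ (6) | $z_i\to y_i$ |

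*Table 1. The placements $S(i,k)$, with payoffs in parentheses. Each jump leads to the next row, and the last one leads to $S(i+1,0)$.*

**Lemma 2.4.** *The payoffs in Table 1 are correct. All other carriers have payoff 4, and all other helpers have payoff 10. In particular, the listed jumps are improving.*

*Proof.* We show that only contact edges connect occupied nodes. Clique edges do not, since each clique holds one token.

For timing edges, we inspect the lists in Definition 2.3. The groups of type $B,C,D,z$ occupied in round $i$ are
$$B_i\ (k\le1),\quad B_{i+1}\ (k\ge1),\quad C_i\ (2\le k\le4),\quad D_{i-1}\ (k\le3),\quad D_i\ (k=5),\quad z_i\ (k\ge3).$$
Their lists contain only three groups that are ever occupied in round $i$:

- $A_{i-1}$ is listed for $B_i$, but is occupied only for $k\ge4$.
- $D_i$ is listed for $D_{i-1}$, but is occupied only for $k=5$.
- $A_{i+1}$ is listed for $C_i$, $D_i$ and $z_i$, but is occupied only for $k=0$.

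For data edges, let $t\in\{i,i+1\}$. The label of $b_t$ agrees with those of $a_{t+2-m}$ and $d_{t-1}$. The nodes $b_i$ and $b_{i+1}$ are non-adjacent because $F(s_{i-1},s_{i+2-m})=s_i$. Finally, $c_i$, $a_{i-1}$ and $d_{i-1}$ all have label $s_{i-1}$.

The edges between occupied nodes are therefore $c_iy_i$ for $k=2$, $c_iz_i$ for $k\in\{3,4\}$, and $d_{i-1}z_i$ for $k=3$. This gives the stated payoffs. ∎

The next lemma is the core of the simulation.

**Lemma 2.5.** *If $s_{i+1}$ is defined, then the listed jump is the only improving jump in $S(i,k)$. Otherwise, $S(i,0)$ has no improving jump.*

*Proof.* All payoffs are non-negative, so we may disregard blocked nodes.

*Jumps to another clique.* Let $v$ be an empty node outside the clique of the jumping token. The token in the clique of $v$ contributes one to its load. Hence $v$ is blocked unless $v\in C_j$ or $v=z_j$ for some $j$.

Suppose $v\in C_j$. Both carrier $j$ and helper $j$ are adjacent to $v$. So $v$ can be unblocked only for helper $j$, who would get at most 6. She currently has less than 6 only if $j=i$ and $k\in\{2,3,4\}$. In these rows $c_i$ is occupied, and every other node of $C_i$ is adjacent to carrier $i$ and, by a data edge, to carrier $i-1$. Thus $v$ is blocked.

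Suppose $v=z_j$. The jump yields at most 4. The only tokens with less than 4 are helper $i$ for $k\in\{2,3\}$ and carrier $i-1$ for $k=3$. In these cases $z_i$ is occupied or lies in the token's own clique, so $j\ne i$. Then $z_j$ is adjacent to helper $j$ and to two carriers other than carrier $i-1$, namely those on

- $A_{i-2}$ and $C_i$, if $j=i-2$;
- $C_i$ and $B_{i+1}$, if $j=i-1$;
- $C_i$ and $A_{i+2}$, if $j=i+1$;
- $A_j$ and $A_{j+1}$, otherwise.

Its load is at least 3, so it is blocked.

*Jumps of a helper within her clique.* A helper with payoff 10 cannot improve, since $z_j$ yields at most 6. For $k\in\{3,4\}$, the node $y_i$ is blocked by the token on $c_i$. The remaining cases, $k=2$ and $k=5$, are listed jumps.

*Jumps of a carrier within her clique.* Helper $j$ is adjacent to all of $C_j$. Hence carrier $j$ gets at most $4,5,6,10$ on $A_j,B_j,C_j,D_j$, respectively. Moreover, a node of $M_j$ is blocked for her as soon as it is adjacent to a token of another cell.

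Every carrier attains the maximum for her group, except carrier $i-1$ for $k=3$. Apart from this exception, an improving jump must therefore go to a later group in the order $A,B,C,D$. There are four cases.

1. *Carrier $j$ is on $A_j$.* The set $C_j\cup D_j$ is blocked if carrier $j+1$ is on $A_{j+1}$ or $D_{j+1}$. The only other possibility is $j=i-1$ and $k=4$. There $c_i$ blocks $C_{i-1}$ and $z_i$ blocks $D_{i-1}$.

   The group $B_j$ is blocked if carrier $j-1$ is on $A_{j-1}$. This leaves two possibilities.
   - If $j=i+2$ and $k\ge1$, then $B_{i+2}$ is blocked by $b_i$ for $k=1$, by $c_i$ for $k\in\{2,3,4\}$, and by $z_i$ for $k=5$.
   - If $j=i+1$ and $k=0$, then the data edges to $b_i$ and $a_{i+3-m}$ block every node of $B_{i+1}$ whose label is not $(s_i,s_{i+3-m})$. A node with this label exists if and only if $s_{i+1}$ is defined, and it is then $b_{i+1}$.

2. *Carrier $j$ is on $B_j$.* Unless $j=i$ and $k=1$, carrier $j+1$ is on $A_{j+1}$ and blocks $C_j\cup D_j$. For $j=i$ and $k=1$, the token on $d_{i-1}$ blocks $D_i$ and $C_i\setminus\{c_i\}$.

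3. *Carrier $i$ is on $C_i$.* For $k\in\{2,3\}$, the token on $d_{i-1}$ blocks $D_i$. For $k=4$, the token on $b_{i+1}$ blocks $D_i\setminus\{d_i\}$.

4. *Carrier $i-1$ is on $D_{i-1}$ and $k=3$.* The token on $a_{i-2}$ blocks $B_{i-1}$, the token on $z_i$ blocks $D_{i-1}$, and the token on $c_i$ blocks $C_{i-1}$ and $A_{i-1}\setminus\{a_{i-1}\}$.

In every case, at most the listed jump remains. It is improving by Lemma 2.4. ∎

### 2.3 From Tokens to Agents

We now turn the tokens into red agents. We surround the nodes of $H$ with so many red agents that only the decreasing side of $p$ matters to the tokens, and no other agent wants to move there.

**Theorem 2.6.** *Fix $\Lambda\in(0,1)$ and a rule $F$. For every $m\ge8$ there is a balanced game $\Gamma_m$ with peak $\Lambda$, with $O(m)$ nodes and bandwidth $O(1)$, such that every seed of length $m$ yields a deterministic profile $\sigma_0$ with the following properties.*

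- *If the register never stops, then IRDs from $\sigma_0$ run forever.*
- *If the register stops after producing $h$ new symbols, then IRDs from $\sigma_0$ reach a NE after exactly $6h$ jumps.*

*Both $\Gamma_m$ and $\sigma_0$ are computable in polynomial time. The hidden constants depend only on $\Lambda$ and $F$.*

*Proof.* Fix an integer $K\ge\frac{6}{\Lambda(1-\Lambda)}$. For a node $v$ of $H$, write $\kappa=\kappa(v)$ and $\lambda=60/\omega(v)$. Then $\lambda$ is an integer with $\lambda\ge6>\kappa+1$.

Attach to $v$ new neighbors, called *anchors*: $\lambda$ of them occupied by blue agents and $K\lambda-\kappa-1$ by red agents. Attach to each anchor a leaf occupied by an agent of the opposite color. At each of the $2m$ nodes $y_j$ and $z_j$, give one red anchor a second leaf with a blue agent. Finally, put $2m$ red agents, the tokens, on the nodes of $S(m,0)$. This defines $\Gamma_m$ and $\sigma_0$. The graph is connected and independent of the seed, and the game is balanced.

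A cell together with its anchors and leaves has constant size, and edges connect only cells at cyclic distance at most two. Listing the cells in the order $0,m-1,1,m-2,\dots$ therefore gives constant bandwidth.

Consider any profile in which only tokens have moved. All empty nodes lie in $H$. An agent on an anchor or a leaf has fraction $\frac13$, $\frac12$ or $\frac23$, so her $g$-value exceeds $\frac13$.

A red agent who is on a node $v$ of $H$, or who jumps there, counts $\lambda$ blue agents and at least $K\lambda-\kappa-1\ge(K-1)\lambda$ red agents. This also holds if she comes from an anchor of $v$. Her fraction $f$ thus satisfies
$$f\ge1-\frac1K>\Lambda\qquad\text{and}\qquad g(f)\le\frac1{K(1-\Lambda)}<\frac13 .$$
A blue agent who jumps to $v$ counts at most $\lambda+1$ blue agents among at least $K\lambda$ agents, so
$$f\le\frac2K\qquad\text{and}\qquad g(f)\le\frac{2}{K\Lambda}<\frac13 .$$
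Hence only tokens can have improving jumps.

For a token on $v$ with load $x$, the ratio of red to blue agents, counting herself, is
$$\frac{K\lambda-\kappa+x}{\lambda}=K-\frac{\omega(v)\,(\kappa(v)-x)}{60}.$$
Since $f>\Lambda$, her utility is strictly decreasing in this ratio. It is therefore a strictly increasing function of her payoff, and this function is the same on all nodes of $H$. So the improving jumps are exactly those of the token game. The theorem follows from Lemmas 2.4 and 2.5 by induction on the number of jumps. ∎

**Corollary 2.7.** *For every $\Lambda\in(0,1)$ there are arbitrarily large balanced games of bounded bandwidth, each with a deterministic profile from which IRDs reach a NE, but only after $2^{\Omega(|V|)}$ jumps. The constants depend on $\Lambda$.*

*Proof.* Apply Lemma 2.2 and Theorem 2.6 to a machine that counts through all binary strings fitting on its tape and then accepts. It takes $2^{\Omega(m)}$ steps, and $|V|=O(m)$. ∎

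This is optimal up to the constant in the exponent. A shortest improving sequence to a NE never repeats a partition of $V$ into red, blue and empty nodes, so it has fewer than $3^{|V|}$ jumps.

## 3 Existence of Equilibria

Friedrich et al. [7] showed that $\alpha(G)\ge b+e$ is sufficient for a NE to exist. We identify a class of games in which it is also necessary. Their game without a NE, played on a ring of five nodes, belongs to this class.

**Theorem 3.1.** *Let $G$ be a connected $\delta$-regular graph, and let $r\ge\delta>2/\Lambda-3$. The game $(G,r,1,\Lambda)$ has a NE if and only if $\alpha(G)\ge e+1$.*

*Proof.* Sufficiency is the case $b=1$ of the result in [7], and we recall the argument. Put the blue agent in an independent set of size $e+1$, and the red agents on all nodes outside it. After any jump, a red agent has utility 0, and the blue agent again has $\delta$ red neighbors. So this profile is a NE.

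For necessity, we first note that the blue agent strictly prefers $k$ red neighbors to $\delta$ red neighbors whenever $1\le k<\delta$. Indeed, $(\delta+3)\Lambda>2$ is equivalent to $(\delta+1)\Lambda>2(1-\Lambda)$, and so
$$g\Big(\frac1{k+1}\Big)\ge\min\Big\{\frac1{(k+1)\Lambda},\ \frac1{2(1-\Lambda)}\Big\}>\frac1{(\delta+1)\Lambda}\ge g\Big(\frac1{\delta+1}\Big).$$

Now consider a NE, and let $I$ be the set of the $e+1$ nodes without a red agent. Suppose that the blue agent has an empty neighbor. As $r\ge\delta$, some red agent is not adjacent to her. This agent has utility 0 and gains by jumping to that empty node, a contradiction. Hence the blue agent has $\delta$ red neighbors. Since she has no improving jump, every node of $I$ has either $0$ or $\delta$ red neighbors.

Let $I_0\subseteq I$ consist of the nodes of $I$ with no red neighbor. A neighbor of a node of $I_0$ lies in $I$ and has fewer than $\delta$ red neighbors, so it lies in $I_0$. As $G$ is connected and $I_0\ne V$, the set $I_0$ is empty. Thus every node of $I$ has only red neighbors, and $I$ is independent. ∎

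This extends the non-existence result of [7] to peaks below $\frac12$.

**Corollary 3.2.** *For every $\Lambda\in(0,1)$, some game on a regular graph has no NE.*

*Proof.* Take $\delta\ge2$ with $\delta>2/\Lambda-3$, a connected $\delta$-regular graph with more than $2\delta$ nodes, $r=\delta$ and $b=1$. Then $e+1=|V|-\delta>|V|/2\ge\alpha(G)$, where the last inequality follows from regularity. ∎

## 4 Computational Complexity

We now derive the two complexity results. Their upper bounds require that utilities can be compared in polynomial time. This holds on all graphs if $\Lambda$ is rational. It also holds for every fixed real $\Lambda$ if the degree is bounded, because only finitely many fractions then occur.

### 4.1 Finding Equilibria via Improving Response Dynamics

**Theorem 4.1.** *For every $\Lambda\in(0,1)$ there is a constant $w$ such that the following problems are PSPACE-complete. Given a game with peak $\Lambda$ on a graph of bandwidth at most $w$, and a profile $\sigma_0$, decide whether*

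1. *some run of IRDs from $\sigma_0$ reaches a NE;*
2. *every run of IRDs from $\sigma_0$ reaches a NE.*

*Hardness holds even if the game is balanced, $\sigma_0$ is deterministic, and a NE of the game is part of the input. For rational $\Lambda$, both problems are also PSPACE-complete on general graphs.*

*Proof.* For (1), we can guess the jumps one at a time and store only the current profile. The answer to (2) is negative exactly if some improving sequence is longer than the number of profiles. Such a sequence can be guessed in the same way, using a counter with polynomially many bits. Nondeterministic polynomial space equals PSPACE [12], so both problems lie in PSPACE.

For hardness, fix a machine $T$ as in Lemma 2.2 that accepts a PSPACE-complete language. Such a machine is obtained from any PSPACE-complete language by padding each input to the polynomial space bound. Let $F$ be the resulting rule, and let $w$ be the bandwidth bound of Theorem 2.6.

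Given an input of $T$, compute the seed of Lemma 2.2(1), and then the game $\Gamma_m$ and the deterministic profile $\sigma_0$ of Theorem 2.6. There is exactly one run of IRDs from $\sigma_0$, and it reaches a NE if and only if $T$ accepts. This proves hardness of both problems.

The game $\Gamma_m$ does not depend on the seed. The seed of Lemma 2.2(2) therefore yields a NE of the same game, which the reduction can output as well. ∎

Since the hard instances never offer a choice between improving jumps, hardness carries over to best response dynamics. It also carries over to randomly chosen improving jumps, where it is PSPACE-hard to distinguish convergence with probability one from convergence with probability zero.

### 4.2 Deciding the Existence of Equilibria

We use Mohar's theorem [10] that minimum vertex cover, and hence maximum independent set, is NP-hard on 2-connected cubic planar graphs.

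**Theorem 4.2.** *For every $\Lambda\in(0,1)$ there is a constant $\delta$ such that it is NP-complete to decide whether a game with peak $\Lambda$ on a $\delta$-regular graph has a NE, even if $b=1$. For $\Lambda>\frac13$, this holds on cubic planar graphs. For rational $\Lambda$, the problem is also NP-complete on general graphs.*

*Proof.* A NE is a certificate that can be checked in polynomial time.

For hardness, let $Q$ be a connected cubic planar graph with $N$ nodes, for which we ask whether $\alpha(Q)\ge k$. We may assume $N\ge8$ and $2\le k\le N/2$. Let $t$ be the least positive integer with $(4t+2)\Lambda>2$, and put $\delta=4t-1$. Then $\delta>2/\Lambda-3$.

Replace each node of $Q$ by a clique of $t$ nodes, and join two cliques whenever the corresponding nodes are adjacent. The resulting graph $G$ is connected and $\delta$-regular, and $\alpha(G)=\alpha(Q)$.

Set $b=1$ and $r=tN-k$. Then $e=k-1\ge1$ and $r\ge tN/2\ge4t>\delta$. By Theorem 3.1, the game has a NE if and only if $\alpha(Q)\ge k$. For $\Lambda>\frac13$ we have $t=1$, so $G=Q$. ∎

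## 5 Discussion and Future Work

Friedrich et al. [7] argued that guiding agents to an equilibrium deserves study separately from deciding whether one exists. Our results support this distinction. For rational peaks, the first problem is strictly harder than the second unless NP = PSPACE, and it remains hard when an equilibrium is known.

### 5.1 The Variant with Threshold Utilities

The token game also applies to the classical threshold model of [3, 5], with two colors and no location preferences. There an agent maximizes $\min\{f',\tau\}$, where $f'$ is the share of her color among the adjacent agents, not counting herself. To pass from decreasing to increasing utilities, we complement the graph, as is also done in [4]. This gives up the bound on the degree.

**Theorem 5.1.** *For every fixed $\tau\in(0,1)$, problems (1) and (2) of Theorem 4.1 are PSPACE-hard for jump games with threshold $\tau$ on general connected graphs, even if $\sigma_0$ is deterministic.*

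*Proof.* Take the complement of $H$, with $2m$ red tokens placed according to $S(m,0)$. It is connected, since in it the nodes $y_j$ form a clique and every other node is adjacent to one of them.

Let $L=(2m+1)\lceil1/\tau\rceil$. With $\lambda$ and $\kappa$ as in Theorem 2.6, attach $2m\lambda+\kappa-(2m-1)$ red anchors and $L\lambda$ blue anchors to each node $v$. Extend each anchor to its own clique of $q=\lceil1/(1-\tau)\rceil\ge2$ nodes, all occupied by agents of its color. These agents always have $f'\ge(q-1)/q\ge\tau$, so they never jump.

A token on $v$ with load $x$ in $H$ is now adjacent to $2m-1-x$ tokens. Her ratio of red to blue neighbors is
$$\frac{2m\lambda+\kappa-x}{L\lambda}=\frac1L\Big(2m+\frac{\omega(v)(\kappa(v)-x)}{60}\Big)<\frac{2m+1}{L}\le\tau .$$
Thus $f'<\tau$, and her utility is a strictly increasing function of her payoff, the same on all nodes of $H$. The improving jumps are again those of the token game, and Lemmas 2.2, 2.4 and 2.5 complete the reduction. ∎

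### 5.2 Directions for Future Work

The swap part of the conjecture of [7] remains open. Both of our reductions rely on empty nodes, so it seems to need different ideas.

The games in Theorem 4.1 have a linear number of empty nodes, and their degree is a large constant. It would be interesting to know whether PSPACE-hardness persists with a single empty node, on regular graphs, or on grids.
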